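\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Direct Construction of the Grimmer--Shu--Wang Certificate\\
for the Drori--Teboulle Minimax Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhang's theorem that the low-rank certificate
conjectured by Grimmer, Shu, and Wang for constant-step gradient descent
exists.  The proof covers every horizon $N\ge1$.  If $\alpha=1+\rho$ and
$\rho^{2N}(2N\alpha+1)=1$, the multipliers are explicit in the increments of
\[
  s(t)=\frac1\alpha\sqrt{2\alpha t-1+\rho^{2t}} .
\]
They are positive because $s(t)$ and $2\alpha t+1-\rho^{-2t}$ are strictly
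concave, and they solve the certificate equations because of two scalar
identities.  No fixed-point theorem or computer algebra is needed.  The
Drori--Teboulle minimax value over all real constant steps follows.  The same
construction also gives a short proof of the convex case of Kim's theorem on
the exact rate for every step in $(0,2)$.
\end{abstract}

\section{Introduction}

Suppose that $f:\mathbb R^n\to\mathbb R$ is convex, has a $1$-Lipschitz
gradient, and is minimized at $x_\star$.  We study $N$ iterations of
\[
  x_{k+1}=x_k-\alpha\nabla f(x_k)
\]
for a fixed $\alpha\in\mathbb R$.  Denote by $\mathcal W_N(\alpha)$ the supremum
of $f(x_N)-f(x_\star)$ over all dimensions, all such $f$, and all starting points
with $\|x_0-x_\star\|\le1$.  Using their performance-estimation (PEP) method,
Drori and Teboulle \cite{DT} determined $\mathcal W_N(\alpha)$ for $0<\alpha\le1$
and conjectured a formula on $(0,2)$.  According to that formula, the best step
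and its value are
\[
  \alpha_\star=1+\rho_N,\qquad r=\frac{\rho_N^{2N}}2,
  \qquad\text{where}\quad \rho_N^{2N}(2N\rho_N+2N+1)=1 .
\]

Grimmer, Shu, and Wang (GSW) \cite{GSW} conjectured further that the bound
$\mathcal W_N(\alpha_\star)\le r$ has a PEP certificate built from four positive
vectors $a,b,c,d$.  They reduced its existence to $N+1$ quadratic equations in
$N-1$ unknowns, together with sign conditions.  Zhang \cite{Zhang} proved this
conjecture for $N\ge3$.  Our aim is a simpler proof of Zhang's theorem, which is
Theorem~\ref{thm:main} below.

The rate itself was established earlier by Kim \cite{Kim}, for all steps in
$(0,2)$ and also under strong convexity.  Kim's proof does not follow the GSW
conjecture.  It passes by duality to the gradient-norm criterion, whose exact
rate is due to Rotaru, Glineur, and Patrinos \cite{RGP}, and its symbolic
computations are checked by computer.

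To our knowledge, Zhang's is the only earlier proof of the certificate theorem.
It solves $N-1$ of the equations by Brouwer's theorem, after estimates on the
faces of a simplex.  It obtains the other two from a weighted quadratic identity.
It then identifies the solution by generating functions, and finally deduces
that $a$ and $b$ are positive.  We start from a formula instead.  The new
observations are that positivity of $d$ is concavity of one elementary function,
and that the whole system reduces to two identities once $b$ is written as a
difference of squares.  The steps fit together as follows:
\[
\begin{array}{c}
\text{weights defined by the increments of }s\\
\Downarrow\\
\text{two balance identities (Lemma~\ref{lem:balance}) and two concavity
arguments (Lemma~\ref{lem:signs})}\\
\Downarrow\\
\text{positive GSW certificate (Proposition~\ref{prop:dual},
Theorem~\ref{thm:main})}\\
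\Downarrow\\
\text{minimax value over real constant steps (Theorem~\ref{thm:minimax}).}
\end{array}
\]
Apart from one-variable calculus, the only outside result used is the standard
inequality \eqref{eq:Q}, and it is needed only to pass from the certificate to
the rate.

\paragraph{Relation to earlier arguments.}
The multiplier pattern and its equations are from \cite{GSW}.  Our certificate
is the same as Zhang's.  The values $s(k)$ appear, up to scaling, in the
tail-square law of \cite{Zhang}, as a property of a solution already known to
exist.  That paper also contains the prefix form of $c$, the relation
$\rho a_i-b_i=\rho d_ic_{i+1}$, and the reduction of $b>0$ to
$\rho^{2k}(2\alpha k+1)>1$, which it proves by concavity.  Summing the
function-value equations across cuts of the index set is a device used in
\cite{Zhang} and, for a different inequality, by Zhao \cite{Zhao}, whose adjacent
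modes are our combinations $Q_{j-1,j}+\rho Q_{j,j-1}$.  The variables
$x_i^+,f_i^+$ of Section~\ref{sec:dual} are standard \cite{Kim,SW}, and
telescoping the squared norm of an auxiliary sequence is familiar from the
analysis of accelerated methods.  Everything we need from these sources is
proved here.

\section{The GSW certificate equations}
\label{sec:system}

Fix $N\ge1$ and put $\phi_N(\rho)=\rho^{2N}(2N\rho+2N+1)$.  This function
increases strictly on $(0,\infty)$, and
$\phi_N(1/2)=(3N+1)/4^N\le1<\phi_N(1)$.  So $\phi_N=1$ has exactly one positive
root $\rho_N$, and $1/2\le\rho_N<1$.  Throughout,
\[
  q=\rho_N^N,\qquad R=q^2=\frac1{2N\alpha_\star+1},\qquad r=\frac R2 .
\]

For $i\in\{\star,0,\ldots,N\}$ write $f_i=f(x_i)$ and $g_i=\nabla f(x_i)$, so
$g_\star=0$.  Every convex function with $1$-Lipschitz gradient satisfies
\begin{equation}
  Q_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0
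  \label{eq:Q}
\end{equation}
for all $i,j$; see \cite[Theorem 2.1.5]{Nesterov} or \cite{THG}.  Given vectors
$(a_i)_{i=0}^{N-1}$, $(b_i)_{i=0}^{N-2}$, $(c_i)_{i=0}^{N}$, and
$(d_i)_{i=0}^{N-2}$, GSW weight these inequalities by
\begin{equation}
  \lambda_{\star j}=c_j,\qquad \lambda_{i,i+1}=a_i,\qquad
  \lambda_{i+1,i}=b_i,\qquad \lambda_{ij}=d_ic_j\quad(j\ge i+2),
  \label{eq:pattern}
\end{equation}
and set the remaining weights to zero.

To state their equations compactly, take $\rho=\rho_N$, $\alpha=1+\rho$, and
$b_{N-1}=0$.  For $0\le j\le N-1$ abbreviate
\[
  D_j=1+\sum_{k=0}^{j-1}d_k,\qquad
  E_j=\frac{c_j^2}R-\sum_{\ell=j+1}^N\lambda_{j\ell}+(2\alpha-1)b_j .
\]
With $i$ ranging over $0,\ldots,N-2$, Systems C, A, and B are
\begin{gather}
  c_i=R(\alpha D_{i+1}-d_i),\qquad
  c_{N-1}=R\Bigl(D_{N-1}+\frac\rho q\Bigr),\qquad c_N=q,
  \tag{C}\label{eq:C}\\
  \alpha a_i=E_{i+1}+c_{i+1}\Bigl(\frac{c_i}R-(1+\alpha)D_i\Bigr),\qquad
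  a_{N-1}=1-c_ND_{N-1},
  \tag{A}\label{eq:A}\\
  \alpha b_i=\rho E_{i+1}-c_{i+1}\Bigl(\frac{c_i}R-D_i\Bigr).
  \tag{B}\label{eq:B}
\end{gather}
System D requires the vanishing of the residuals
\begin{equation}
  \varepsilon_j=\sum_\ell\lambda_{j\ell}-\sum_\ell\lambda_{\ell j}
  \quad(0\le j\le N-1),\qquad \varepsilon_N=E_0-c_0,
  \tag{D}\label{eq:D}
\end{equation}
where $\ell$ runs over $\{\star,0,\ldots,N\}$.  Writing out $D_j$, $E_j$, and
$\lambda$ gives the four systems of \cite[Theorem 1]{GSW} and
\cite[Section 2]{Zhang} term by term.

\section{The explicit weights}
\label{sec:weights}

In Sections~\ref{sec:weights}--\ref{sec:dual} we allow any $\rho\in[\rho_N,1)$,
with $\alpha=1+\rho$.  The main theorem uses only $\rho=\rho_N$, and the larger
values serve Appendix~\ref{app:all}.  For $t\ge0$ let
\[
  h(t)=\frac{2\alpha t-1+\rho^{2t}}{\alpha^2},\qquad s(t)=\sqrt{h(t)} .
\]
We have $h(0)=0$, $h(1)=1$, and
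$\alpha^2h'(t)=2\alpha+2\rho^{2t}\log\rho\ge3-2\log2>0$.  Hence $s$ is well
defined and strictly increasing.  Since $1-\rho^2=\alpha(1-\rho)$,
\begin{equation}
  s(k+1)^2-s(k)^2=\frac{2-(1-\rho)\rho^{2k}}\alpha .
  \label{eq:increment}
\end{equation}
Set $p_{-1}=p_{N+1}=0$ and, for $0\le j\le N$,
\begin{equation}
  p_j=s(N-j+1)-s(N-j),\qquad
  w_j=p_j+\rho p_{j+1},\qquad
  \mu_j=\frac{\rho^{2(N-j)}-p_j^2}2 .
  \label{eq:pwmu}
\end{equation}
In particular $p_N=w_N=1$ and $\mu_N=0$.

From now on the index $\star$ is identified with $-1$.  We define
$\lambda_{ij}$ to be the coefficient of $Q_{ij}$ in the formal sum
\begin{equation}
  \sum_{i,j}\lambda_{ij}Q_{ij}
  =\sum_{-1\le i<j\le N}(p_{i+1}-p_i)\,w_j\,Q_{ij}
  +\sum_{j=0}^N\mu_j\,(Q_{j-1,j}+\rho Q_{j,j-1}).
  \label{eq:lambda}
\end{equation}

\begin{lemma}[Balance identities]
\label{lem:balance}
The weights form a unit flow from $\star$ to $N$:
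\begin{equation}
  \sum_\ell\lambda_{m\ell}-\sum_\ell\lambda_{\ell m}=
  \begin{cases}
    1,&m=-1,\\ 0,&0\le m\le N-1,\\ -1,&m=N.
  \end{cases}
  \label{eq:flow}
\end{equation}
Moreover,
\begin{equation}
  w_j^2+2\rho^2\mu_{j+1}=2(p_jw_j+\mu_j),\qquad 0\le j\le N-1 .
  \label{eq:diag}
\end{equation}
\end{lemma}

\begin{proof}
Fix $0\le j\le N$ and put $k=N-j$, $U=s(k+1)$, $V=s(k)$.  By telescoping,
\[
  \sum_{i=-1}^{j-1}(p_{i+1}-p_i)=p_j=U-V,\qquad
  \sum_{\ell=j}^Nw_\ell=U+\rho V .
\]
Sum the left side of \eqref{eq:flow} over $m<j$.  Weights with both indices
below $j$ cancel.  What remains is the net weight passing from the indices below
$j$ to the others, namely
\[
\begin{aligned}
  p_j\sum_{\ell=j}^Nw_\ell+(1-\rho)\mu_j
  &=(U-V)(U+\rho V)+\frac{1-\rho}2\bigl(\rho^{2k}-(U-V)^2\bigr)\\
  &=\frac\alpha2(U^2-V^2)+\frac{1-\rho}2\rho^{2k}.
\end{aligned}
\]
By \eqref{eq:increment} this is $1$ for each $j=0,\ldots,N$.  The sum over all
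$m$ is $0$, so taking differences gives \eqref{eq:flow}.  For \eqref{eq:diag},
the definitions yield
\[
  2\mu_j-2\rho^2\mu_{j+1}=\rho^2p_{j+1}^2-p_j^2=w_j(w_j-2p_j).\qedhere
\]
\end{proof}

Read backwards, this proof explains the choice \eqref{eq:pwmu}.  Identity
\eqref{eq:diag} forces $p_j^2+2\mu_j$ to be geometric.  The flow condition then
prescribes the increments \eqref{eq:increment} of the squared tail sums of $p$,
and adding up these increments produces $h$.

\section{Positivity of the weights}
\label{sec:signs}

\begin{lemma}[Signs from concavity]
\label{lem:signs}
We have $0<p_0<p_1<\cdots<p_N$, and $\mu_j>0$ for $1\le j\le N-1$.  Also
$\mu_0\ge0$, so all $\lambda_{ij}$ are nonnegative.  If $\rho=\rho_N$, then
$\mu_0=0$ and $p_0=q$.
\end{lemma}

\begin{proof}
For $t>0$,
\[
  s''=\frac{2hh''-(h')^2}{4h^{3/2}} .
\]
At $t=0$ the numerator equals $-h'(0)^2<0$.  Its derivative is $2hh'''$, which
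is nonpositive because $h\ge0$ and $\alpha^2h'''=(2\log\rho)^3\rho^{2t}<0$.  Thus
$s$ is strictly concave as well as strictly increasing.  Its successive
increments $p_N,p_{N-1},\ldots,p_0$ are therefore positive and strictly
decreasing.

Now let $0\le j\le N$ and $k=N-j$.  The sign of $\mu_j$ is that of
$\rho^k-p_j=s(k)+\rho^k-s(k+1)$.  By \eqref{eq:increment},
\[
  \bigl(s(k)+\rho^k\bigr)^2-s(k+1)^2
  =\frac{2\rho^k}\alpha\Bigl(\alpha s(k)-(\rho^{-k}-\rho^k)\Bigr).
\]
Both $\alpha s(k)$ and $\rho^{-k}-\rho^k$ are nonnegative, so $\mu_j$ has the same
sign (positive, zero, or negative) as
\[
  \psi(k):=\alpha^2s(k)^2-(\rho^{-k}-\rho^k)^2=2\alpha k+1-\rho^{-2k}.
\]
As a function of a real variable, $\psi$ is strictly concave.  It satisfies
$\psi(0)=0$ and $\psi(N)=\rho^{-2N}(\phi_N(\rho)-1)\ge0$.  Hence $\psi>0$ on
$(0,N)$, and the stated signs follow.  If $\rho=\rho_N$, then $\psi(N)=0$, so
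$\mu_0=0$ and $p_0=\rho_N^N$.
\end{proof}

\section{The dual identity}
\label{sec:dual}

The sum \eqref{eq:lambda} can be evaluated by telescoping, with no need to
compare off-diagonal Gram coefficients.

\begin{proposition}[Telescoped dual identity]
\label{prop:dual}
Along gradient descent with step $\alpha=1+\rho$, and with $z=x_0-x_\star$,
\begin{equation}
  \sum_{i,j}\lambda_{ij}Q_{ij}
  =f_\star-f_N+\frac{p_0^2}2\|z\|^2
  -\frac12\Bigl\|p_0z-\sum_{j=0}^Nw_jg_j\Bigr\|^2+\mu_0\langle g_0,z\rangle .
  \label{eq:dual}
\end{equation}
\end{proposition}

\begin{proof}
Let $x_i^+=x_i-g_i$ and $f_i^+=f_i-\frac12\|g_i\|^2$.  Then
\[
  Q_{ij}=f_i^+-f_j^++\langle g_j,x_j^+-x_i^+\rangle,
\]
and the iteration gives
\[
  x_0^+-x_{-1}^+=z-g_0,\qquad
  x_j^+-x_{j-1}^+=-(g_j+\rho g_{j-1})\quad(1\le j\le N).
\]
By \eqref{eq:flow}, the terms $f_i^+-f_j^+$ contribute to \eqref{eq:lambda} a
total of
\begin{equation}
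  f_\star^+-f_N^+=f_\star-f_N+\tfrac12\|g_N\|^2 .
  \label{eq:part1}
\end{equation}

Put $z_j=p_0z-\sum_{\ell=0}^{j-1}w_\ell g_\ell$ for $0\le j\le N+1$.  For
$0\le j\le N$, summation by parts gives
\[
  \sum_{i=-1}^{j-1}(p_{i+1}-p_i)(x_j^+-x_i^+)
  =\sum_{\ell=0}^jp_\ell(x_\ell^+-x_{\ell-1}^+)=z_j-p_jg_j .
\]
Since $z_{j+1}=z_j-w_jg_j$, the inner products in the first sum of
\eqref{eq:lambda} add up to
\begin{equation}
  \sum_{j=0}^Nw_j\langle g_j,z_j-p_jg_j\rangle
  =\frac{\|z_0\|^2-\|z_{N+1}\|^2}2
  +\sum_{j=0}^N\Bigl(\frac{w_j^2}2-p_jw_j\Bigr)\|g_j\|^2 .
  \label{eq:part2}
\end{equation}
As $g_{-1}=0$, those in the second sum add up to
\begin{equation}
  \sum_{j=0}^N\mu_j\langle g_j-\rho g_{j-1},x_j^+-x_{j-1}^+\rangle
  =\mu_0\langle g_0,z\rangle
  +\sum_{j=0}^N\mu_j\bigl(\rho^2\|g_{j-1}\|^2-\|g_j\|^2\bigr).
  \label{eq:part3}
\end{equation}
Add \eqref{eq:part1}--\eqref{eq:part3}.  For $0\le j<N$ the displayed multiples
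of $\|g_j\|^2$ cancel by \eqref{eq:diag}.  For $j=N$ they cancel because
$p_N=w_N=1$ and $\mu_N=0$.  The remaining terms are those of \eqref{eq:dual}.
\end{proof}

\section{Certificate existence and the minimax value}
\label{sec:main}

\begin{theorem}[Existence of the GSW certificate]
\label{thm:main}
Let $N\ge1$ and $\rho=\rho_N$, and define $p,w,\mu$ by \eqref{eq:pwmu}.  The
vectors $a\in\mathbb R^N$, $b\in\mathbb R^{N-1}$, $c\in\mathbb R^{N+1}$,
$d\in\mathbb R^{N-1}$ with entries
\begin{equation}
  a_i=(p_{i+1}-p_i)w_{i+1}+\mu_{i+1},\qquad
  b_i=\rho\mu_{i+1},\qquad c_i=qw_i,\qquad d_i=\frac{p_{i+1}-p_i}q
  \label{eq:abcd}
\end{equation}
are strictly positive, satisfy Systems C, A, and B, and have
$\varepsilon_0=\cdots=\varepsilon_N=0$.  Along gradient descent with step
$\alpha_\star$, their multipliers \eqref{eq:pattern} satisfy
\begin{equation}
  \sum_{i,j}\lambda_{ij}Q_{ij}=f_\star-f_N
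  +r\biggl(\|x_0-x_\star\|^2
  -\Bigl\|x_0-x_\star-\frac1{2r}\sum_{j=0}^Nc_jg_j\Bigr\|^2\biggr).
  \label{eq:gsw}
\end{equation}
\end{theorem}

\begin{proof}
Positivity follows from Lemma~\ref{lem:signs}.  Since $p_0=q$ and
$\mu_0=\mu_N=0$, the weights \eqref{eq:pattern} built from \eqref{eq:abcd}
coincide with the weights \eqref{eq:lambda}, and \eqref{eq:dual} becomes
\eqref{eq:gsw}.

We check the four systems.  The definition of $d$ gives $D_j=p_j/q$.  Together
with $p_N=w_N=1$, this turns every equation of \eqref{eq:C} into $c_j=qw_j$.  It
also turns the last equation of \eqref{eq:A} into $a_{N-1}=1-p_{N-1}$.  Both hold
by \eqref{eq:abcd}.

For $0\le j\le N-1$, identity \eqref{eq:flow} says that $\varepsilon_j=0$, or
explicitly
\[
  \rho\mu_j+\sum_{\ell=j+1}^N\lambda_{j\ell}=p_jw_j+\mu_j+\rho\mu_{j+1}.
\]
Insert this in the definition of $E_j$, use
$(2\alpha-1)b_j=(\rho+2\rho^2)\mu_{j+1}$, and apply \eqref{eq:diag}:
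\[
  E_j=w_j^2+2\rho^2\mu_{j+1}-p_jw_j-(1-\rho)\mu_j=p_jw_j+\alpha\mu_j .
\]
In particular $\varepsilon_N=E_0-c_0=0$.  Finally, for $0\le i\le N-2$ the right
sides of \eqref{eq:A} and \eqref{eq:B} are now
\begin{align*}
  \alpha\mu_{i+1}+w_{i+1}\bigl(p_{i+1}+w_i-(1+\alpha)p_i\bigr)
    &=\alpha\mu_{i+1}+\alpha w_{i+1}(p_{i+1}-p_i)=\alpha a_i,\\
  \alpha\rho\mu_{i+1}+w_{i+1}\bigl(\rho p_{i+1}-w_i+p_i\bigr)
    &=\alpha\rho\mu_{i+1}=\alpha b_i .\qedhere
\end{align*}
\end{proof}

For illustration, $N=3$ gives $\rho_3\approx0.670$ and
$(p_0,\ldots,p_3)\approx(0.301,0.355,0.452,1)$, so that
\[
\begin{aligned}
  a&\approx(0.073,\,0.231,\,0.548),& b&\approx(0.025,\,0.082),\\
  c&\approx(0.162,\,0.198,\,0.338,\,0.301),\qquad& d&\approx(0.179,\,0.322).
\end{aligned}
\]

\begin{corollary}[Upper bound at the balanced step]
\label{cor:upper}
Gradient descent with step $\alpha_\star$ satisfies
$f_N-f_\star\le r\|x_0-x_\star\|^2$.
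\end{corollary}

\begin{proof}
The left side of \eqref{eq:gsw} is nonnegative by \eqref{eq:Q}.
\end{proof}

\subsection{Matching lower bounds in one dimension}

The next two examples are due to Drori and Teboulle \cite{DT}.

\begin{lemma}[Quadratic and Huber examples]
\label{lem:lower}
We have $\mathcal W_N(\alpha)\ge\frac12(1-\alpha)^{2N}$ for all real $\alpha$, and
$\mathcal W_N(\alpha)\ge\frac1{2(2N\alpha+1)}$ for all $\alpha\ge0$.
\end{lemma}

\begin{proof}
Work on $\mathbb R$ with $x_0=1$ and $x_\star=0$.  The function $x^2/2$ gives
$x_N=(1-\alpha)^N$ and hence the first bound.

For the second, let $\delta=1/(2N\alpha+1)$.  Let $f(x)$ equal $x^2/2$ for
$|x|\le\delta$ and $\delta|x|-\delta^2/2$ otherwise.  Its derivative is
nondecreasing, $1$-Lipschitz, and equal to $\delta$ on $[\delta,\infty)$.  Because
$1-N\alpha\delta=(N\alpha+1)\delta\ge\delta$, induction gives
$x_k=1-k\alpha\delta$ for $k\le N$.  So
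$f(x_N)=(N\alpha+\frac12)\delta^2=\delta/2$.
\end{proof}

\begin{theorem}[Minimax constant step]
\label{thm:minimax}
For every $N\ge1$ we have $\min_{\alpha\in\mathbb R}\mathcal W_N(\alpha)=r$, and
$\alpha_\star$ is the only minimizer.
\end{theorem}

\begin{proof}
Both bounds of Lemma~\ref{lem:lower} equal $r$ at $\alpha_\star$, so
$\mathcal W_N(\alpha_\star)=r$ by Corollary~\ref{cor:upper}.  If
$0\le\alpha<\alpha_\star$, the Huber bound exceeds $r$.  If $\alpha<0$ or
$\alpha>\alpha_\star$, then $|1-\alpha|>\rho_N$ and the quadratic bound
exceeds $r$.
\end{proof}

\appendix

\section{The exact rate at the other steps}
\label{app:all}

Nothing above depends on this appendix.  It shows that the same weights yield
the whole formula conjectured in \cite{DT}.  That formula was first proved by Kim
\cite{Kim}, who also treats the balanced step first and then extends the result.

\begin{corollary}[Exact rate on $(0,2)$]
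For $N\ge1$ and $0<\alpha<2$,
\[
  \mathcal W_N(\alpha)=\frac12\max\Bigl\{(1-\alpha)^{2N},\ \frac1{2N\alpha+1}\Bigr\}.
\]
\end{corollary}

\begin{proof}
In view of Lemma~\ref{lem:lower}, only the upper bound is needed.  Let
$z=x_0-x_\star$.

If $\alpha_\star\le\alpha<2$, apply \eqref{eq:dual} with $\rho=\alpha-1$.  Its left
side is nonnegative by Lemma~\ref{lem:signs}, and $\|g_0\|\le\|z\|$.  Therefore
\[
  f_N-f_\star\le\Bigl(\frac{p_0^2}2+\mu_0\Bigr)\|z\|^2=\frac{\rho^{2N}}2\|z\|^2 .
\]

If $0<\alpha<\alpha_\star$, put $\theta=\alpha/\alpha_\star$.  The iterates are also
those of gradient descent on $\theta f$ with step $\alpha_\star$.  The quantities
\eqref{eq:Q} for $\theta f$ are
\[
  \widetilde Q_{ij}=\theta Q_{ij}+\frac{\theta(1-\theta)}2\|g_i-g_j\|^2\ge0 .
\]
Take the certificate of Theorem~\ref{thm:main} and set $v=\sum_jc_jg_j$.  The case
$m=-1$ of \eqref{eq:flow} gives $\sum_jc_j=1$, whence
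$\sum_jc_j\|g_j\|^2\ge\|v\|^2$.  Applying \eqref{eq:gsw} to $\theta f$ and keeping
only the row $i=\star$ of the weighted sum, we find
\[
  \theta(f_\star-f_N)+\theta\langle v,z\rangle-\frac{\theta^2}{2R}\|v\|^2
  \ge\sum_jc_j\widetilde Q_{\star j}\ge\frac{\theta(1-\theta)}2\|v\|^2 .
\]
Since $\theta/R+1-\theta=2N\alpha+1$, division by $\theta$ gives
\[
  f_N-f_\star\le\langle v,z\rangle-\frac{2N\alpha+1}2\|v\|^2
  \le\frac{\|z\|^2}{2(2N\alpha+1)} .\qedhere
\]
\end{proof}

\end{document}
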